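# The Price of Imitating a Perfect-Foresight Oracle: A Sharp Error–Regret Trade-off under Isotropic Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Tire, Zhang, Taga and Oymak train and evaluate a portfolio transformer by its mean squared distance to a perfect-foresight oracle. We determine how far this metric can be improved before utility must be sacrificed. Our setting is one rebalancing date, $m$ assets, and isotropic Gaussian forecast errors. We ask for an allocation whose oracle error is within a factor $a$ of the minimum and whose regret is within a factor $b$ of the minimum. Over compact convex feasible sets, as $a\to\infty$, the largest dimension in which one always exists is
$$(2+o(1))\,a\ln a\,\big(\sqrt b+\sqrt{b-1}\big)^4 .$$
Long-only portfolios with any $\ell_1$ turnover budget attain this threshold up to a constant factor. Hence there are markets in which every allocation misses one of the two optima by a factor of order $(m/\ln m)^{1/3}$, and this order is tight. For these portfolios, if the risk matrix has condition number at most $\kappa$, the worst-case factor is $\min\{\kappa,m\}^{1/3}$ up to logarithmic factors in $m$.

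## 1 Introduction

Mean–variance allocation with limited trading is the quadratic program
$$\max_s\ s^\top r-\lambda s^\top\hat\Sigma s\quad\text{subject to}\quad s\succeq0,\quad \mathbf 1^\top s=1,\quad \|s-p\|_1\le\gamma .$$
Here $p$ is the current portfolio, and the return vector $r$ is not yet known. Tire et al. (2026) propose *Time2Decide*, a transformer that outputs an allocation directly. Its label is the *oracle allocation*, which solves the program with the realized $r$. Mean squared error to that label is part of the training loss. It is also the metric on which the model is compared with predict-then-optimize (PtO). The authors justify the metric by a two-asset calculation in which it is proportional to lost utility.

That calculation requires the inequality constraints to be inactive at the oracle allocation. This raises a question: *when constraints bind, how much can any model improve on PtO in oracle error, and how much utility must it give up to do so?*

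Oracle error is minimized by averaging the optimal decisions over the possible returns. Regret is minimized by optimizing against the average return. It is known that these two allocations differ. We determine when some allocation is nearly optimal for both criteria. All results concern a single date with isotropic Gaussian forecast errors, and PtO receives the true conditional mean. Our contributions are:

- **A sharp trade-off.** For compact convex feasible sets, we find the worst-case frontier between the two criteria, including its leading constant. In particular, the largest factor by which any model can beat PtO in oracle error is $(1+o(1))\,m/(2\ln m)$.
- **A lower bound for portfolios.** The constraints above attain the frontier up to a constant, for every $\gamma\in(0,2]$. A perfectly trained imitator can beat PtO in oracle error by a factor of order $(m/\ln m)^{1/3}$ while its regret exceeds that of PtO by such a factor. No allocation avoids both losses.
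- **The role of conditioning.** Under portfolio constraints and with condition number $\kappa$, one allocation is always within $O(\ln m+(\kappa\ln^2m)^{1/3})$ of both optima. The exponent $1/3$ is optimal.

The lower bounds apply to every architecture and every amount of training data. They are worst-case statements for large $m$ and do not assess the 16-asset experiments of Tire et al.

## 2 Related Work

**Predict-then-optimize.** When utility is affine in the unknown parameter, optimizing against its conditional mean is optimal (see Elmachtoub and Grigas, 2022). Cameron et al. (2022) show how this fails for nonlinear dependence. Ho-Nguyen and Kılınç-Karzan (2022), Liu and Grigas (2021), and the preprint arXiv:2612.21366 relate losses on predicted *parameters* to decision regret. We study a loss on *decisions* made in hindsight. Our results are consistent with Proposition 5.1 of Tire et al. (2026), which compares an unshrunk forecast with the posterior mean. The better rule in that proposition is the one we call PtO.

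**Averaged and privileged decisions.** Averaging optimal portfolios over perturbed inputs is the resampling method of Michaud (1998). Scherer (2002) observed that long-only constraints bias this average toward volatile assets. Berthet et al. (2020) use the same average as a differentiable layer. Weihs et al. (2021) study the loss caused by imitating a better-informed teacher. These works contain the qualitative mechanism behind our examples. We know of no earlier matching bounds on how well one decision can serve both criteria.

**Least squares under convex constraints.** With an identity risk matrix, the oracle is the constrained least squares estimator. Chatterjee (2014) gave a convex set on which its risk exceeds the minimax risk by a factor of order $\sqrt m$. Kur et al. (2023) showed that such suboptimality comes from bias rather than variance. Our cone examples adapt the geometry of Chatterjee's. One endpoint of our frontier shows that the largest ratio of this estimator's risk to its variance is $(1+o(1))\,m/(2\ln m)$.

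## 3 Theoretical Results

### 3.1 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $Z$ for a standard normal variable. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $m\ge2$.

For $x>2$, let $\psi(x)>0$ solve $\mathbb E(Z-\psi(x))_+^2=1/x$. The Gaussian tail gives $\psi(x)^2\sim2\ln x$. For $b\ge1$, put
$$\omega_b=\big(\sqrt b+\sqrt{b-1}\big)^2,\qquad\text{so that}\qquad b\le\omega_b\le4b,\qquad\frac{(1+\omega_b)^2}{4\omega_b}=b .$$

We use two standard facts (Boucheron et al., 2013). If $\xi\sim\mathcal N(0,I)$ and $g$ is $L$-Lipschitz, then
$$\operatorname{Var}g(\xi)\le\mathbb E\|\nabla g(\xi)\|^2,\qquad \mathbb P\big(g(\xi)\le\mathbb Eg(\xi)-t\big)\le e^{-t^2/(2L^2)}\quad(t\ge0).\tag{1}$$

**Decision problems.** An *instance* consists of a compact convex set $K\subset\mathbb R^m$ with more than one point, a mean $\mu$, and a risk matrix $Q\succeq0$. Conditionally on the model's inputs, the returns and utility are
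$$r=\mu+\xi,\qquad\xi\sim\mathcal N(0,I_m),\qquad U(s;r)=\langle s,r\rangle-\tfrac12s^\top Qs .$$
Thus $Q=2\lambda\hat\Sigma$. Any other noise level reduces to this one by rescaling $U$. A *portfolio instance* has $Q\succ0$ and
$$K=K(p,\gamma)=\{s\succeq0:\ \mathbf 1^\top s=1,\ \|s-p\|_1\le\gamma\},$$
where $p$ lies in the simplex and $\gamma\in(0,2]$.

The function $V(r)=\max_{s\in K}U(s;r)$ is convex and Lipschitz. Almost surely, the maximizer is unique and equals $S=\nabla V(r)$. This is the oracle allocation. The *oracle error* and *regret* of $s\in K$ are
$$M(s)=\mathbb E\|s-S\|^2,\qquad R(s)=\mathbb E\big[V(r)-U(s;r)\big].$$
Their minima $M^*$ and $R^*$ are positive, since $V$ is not affine.

**Allocations to be compared.**

- **PtO** is a maximizer $s^\circ$ of $U(\cdot;\mu)$ on $K$. We have $R(s)=R^*+U(s^\circ;\mu)-U(s;\mu)$.
- **The imitator** is $\bar s=\mathbb ES\in K$. We have $M(s)=M^*+\|s-\bar s\|^2$.

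Call $s\in K$ **$(a,b)$-good** if $M(s)\le aM^*$ and $R(s)\le bR^*$. The **conflict** $\chi$ of an instance is the least $a$ for which an $(a,a)$-good allocation exists. Table 1 summarizes our bounds.

*Table 1: Worst-case conflict.*

| Feasible set | Risk matrix | Worst-case $\chi$ |
|---|---|---|
| Compact convex | Arbitrary | $(1+o(1))\big(3m/(32\ln m)\big)^{1/3}$ |
| $K(p,\gamma)$ | Positive definite | $\Theta\big((m/\ln m)^{1/3}\big)$ |
| $K(p,\gamma)$ | Condition number at most $\kappa\le m/\ln m$ | Between $c\kappa^{1/3}$ and $C\big(\ln m+(\kappa\ln^2m)^{1/3}\big)$ |
| Simplex, large $m$ | Identity | Between $c\sqrt{\ln m}/\ln\ln m$ and $C\ln m$ |

### 3.2 A Universal Guarantee via the Poincaré Inequality

Define
$$f(\xi)=V(\mu+\xi)-U(s^\circ;\mu+\xi),\qquad D=S-s^\circ,\qquad d=\mathbb ED,\qquad W=\mathbb E\langle\xi,D\rangle .$$
Then $f\ge0$, $\nabla f=D$ almost everywhere, and $\mathbb Ef=R^*$.

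**Lemma 3.1.** *In every instance:*

1. $R(\bar s)\le W\le\sqrt{mM^*}$.
2. *If $\|d\|^2\ge xM^*$ for some $x>2$, then $R^*\ge\psi(x)\|d\|$.*

*Proof.* Concavity of $U(\cdot;\mu)$ gives
$$R(\bar s)=\mathbb E\langle\xi,S\rangle+\mathbb EU(S;\mu)-U(\bar s;\mu)\le W.$$
Cauchy–Schwarz gives $W=\mathbb E\langle\xi,S-\bar s\rangle\le\sqrt{mM^*}$.

For the second claim, let $g(\xi)=f(\xi)-\langle d,\xi\rangle$. Its mean is $R^*$ and its gradient is $S-\bar s$, so $\operatorname{Var}g\le M^*$ by (1). Since $f\ge0$, we have $g-R^*\ge-\langle d,\xi\rangle-R^*$. Therefore
$$\mathbb E\big(\|d\|Z-R^*\big)_+^2\le M^*\le\|d\|^2/x .$$
Divide by $\|d\|^2$ and use the definition of $\psi$. ∎

**Proposition 3.2.** *Let $a>3$ and $b\ge1$ satisfy*
$$m\le(a-1)\,\psi(a-1)^2\,\omega_b^2 .$$
*Then every instance has an $(a,b)$-good allocation on the segment from $s^\circ$ to $\bar s$.*

*Construction.* If $\|d\|^2\le(a-1)M^*$, take $s^\circ$. Otherwise set
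$$\theta=\frac{\sqrt{(a-1)M^*}}{\|d\|}\in(0,1),\qquad s=\theta s^\circ+(1-\theta)\bar s .$$
Then $M(s)=aM^*$. Lemma 3.1 gives
$$\frac{R(\bar s)}{R^*}\le\frac{\sqrt{mM^*}}{\psi(a-1)\|d\|}\le\theta\omega_b .$$
Since $R$ is convex,
$$\frac{R(s)}{R^*}\le\theta+\theta(1-\theta)\omega_b\le\frac{(1+\omega_b)^2}{4\omega_b}=b.\qquad∎$$

### 3.3 Sharpness via a Thin Cone

The threshold in Proposition 3.2 is $(2+o(1))\,a\ln a\,\omega_b^2$. Its leading constant is optimal, uniformly in $b$.

**Proposition 3.3.** *For every $\epsilon>0$ there is $a_0$ with the following property. If $a\ge a_0$, $b\ge1$ and $m\ge(2+\epsilon)\,a\ln a\,\omega_b^2$, then some instance has no $(a,b)$-good allocation. One can take $K$ inside the simplex and $Q$ a positive multiple of the identity.*

*Construction.* Let $K$ be a thin circular cone whose apex has a higher expected return than its base. The oracle almost always chooses the rim of the base, where it profits from small positions in many directions. Its decision is therefore almost always close to the center of the base. We choose the mean so that this profit only slightly exceeds the cost of leaving the apex. An imitator pays the cost and collects none of the profit. Appendix A.1 gives the full proof.

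### 3.4 Portfolio Constraints via Paired Assets

Portfolio constraints do not describe a circular cone, but the risk matrix can produce the same effect.

**Proposition 3.4.** *There is an absolute constant $C$ such that the following holds. Let $a\ge2$, $b\ge1$, $\gamma\in(0,2]$ and $m\ge Cab^2\ln a$. Then some portfolio instance with turnover budget $\gamma$ and condition number at most $Cab^2$ has no $(a,b)$-good allocation.*

*Construction.* The current portfolio is uniform on a core of order $m/a$ assets, and it is optimal without foresight. The remaining assets form pairs. The risk matrix strongly penalizes unequal holdings within the core and unequal totals across pairs. It only weakly penalizes the choice within a pair.

The oracle usually spends almost its whole turnover budget buying the better member of each pair. Any allocation with small oracle error must also move into the pairs, without knowing which members to buy. Appendix A.2 gives the parameters and the full proof.

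### 3.5 Well-Conditioned Risk Matrices

The condition number in Proposition 3.4 is necessary up to logarithmic factors.

**Proposition 3.5.** *There is an absolute constant $C$ such that the following holds. In a portfolio instance with condition number $\kappa$, suppose that $a\ge4$ and*
$$b\ge C\big(1+\sqrt{\kappa/a}\big)\ln m .$$
*Then $s^\circ$ or $\bar s$ is $(a,b)$-good.*

The proof, in Appendix A.3, improves the bound on $W$ in Lemma 3.1. Large fluctuations of the oracle are charged to $M^*$. Small ones are charged to $R^*$, using the fact that only two thresholds govern the oracle's buying and selling.

Some dependence on $m$ remains even at $\kappa=1$. This case is the $m$-asset version of the uncorrelated, equal-variance model of Tire et al.

**Proposition 3.6.** *For all large $m$, some instance with $K$ the simplex and $Q=I$ has $\chi\ge c\sqrt{\ln m}/\ln\ln m$.*

The proof is in Appendix A.4.

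## 4 Decision Making with Oracle Supervision

**Corollary 4.1.** *In the setting of Section 3.1, as $m\to\infty$:*

1. *The supremum of $M(s^\circ)/M^*$ over instances with $Q\succ0$ is $(1+o(1))\,m/(2\ln m)$.*
2. *The supremum of $\chi$ over all instances is $(1+o(1))\big(3m/(32\ln m)\big)^{1/3}$.*
3. *Over portfolio instances with any given $\gamma$, these suprema are $\Theta(m/\ln m)$ and $\Theta((m/\ln m)^{1/3})$.*
4. *Over portfolio instances with any given $\gamma$ and condition number at most $\kappa$,*
$$c\min\{\kappa,m/\ln m\}^{1/3}\le\sup\chi\le C\big(\ln m+(\kappa\ln^2m)^{1/3}\big).$$

*Proof.* If $Q\succ0$, only $s^\circ$ has regret $R^*$. So claim 1 is Propositions 3.2 and 3.3 with $b=1$. For $b=a$, their common threshold is $m=(32+o(1))a^3\ln a$, which gives claim 2. Replacing Proposition 3.3 by Proposition 3.4 gives claim 3.

For the lower bound in claim 4, apply Proposition 3.4 with $a=b=c\min\{\kappa,m/\ln m\}^{1/3}$. If this number is below 2, use $\chi\ge1$ instead. The upper bound is Proposition 3.5 with $a=b$. ∎

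**Perfect training.** Time2Decide minimizes $\lambda_r\|\hat r-r\|^2+\|\hat s-S\|^2$. For every $\lambda_r>0$, the unrestricted population minimizer is $(\hat r,\hat s)=(\mu,\bar s)$. In the instances of Proposition 3.4, neither $s^\circ$ nor $\bar s$ is good, so
$$M(s^\circ)>a\,M(\bar s)\qquad\text{and}\qquad R(\bar s)>b\,R(s^\circ).$$
The metric favors the trained model by a factor greater than $a$. Yet passing that model's own forecast to a solver would reduce its regret by a factor greater than $b$. With $a=2$, one can take $b$ of order $\sqrt m$.

**Projection and randomization.** Tire et al. score the raw output and execute its projection onto $K$. Projection cannot increase the distance to $S\in K$, so our lower bounds cover this protocol. They also cover randomized outputs, because $M$ and $R$ are convex.

## 5 Conclusion

For one decision under isotropic Gaussian forecast errors, we found the asymptotically exact trade-off between oracle error and regret. Long-only portfolios with a turnover budget realize it up to a constant. For them, the two criteria are compatible up to $O(\ln m)$ when the condition number is bounded, and they can conflict polynomially otherwise. A gain in oracle error is therefore insufficient evidence of a gain in utility. The exact logarithmic factors at intermediate condition numbers remain open, as does the multi-period problem.

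## A Proofs of the Results in Section 3

### A.1 Full Proof of Proposition 3.3

First take $Q=0$. Translating or dilating $K$ then preserves goodness. It therefore suffices to construct $K$ in $\mathbb R^{m-1}$ and place a small copy in the simplex.

Fix $\delta\in(0,1)$ with $(1-\delta)\sqrt{1+\epsilon/2}>1+\delta$. Write $\omega=\omega_b$ and set
$$\theta=\frac{1+\omega}{2\omega}\in(\tfrac12,1],\qquad\rho=\frac{(1-\delta)\theta}{\sqrt a},\qquad\ell=(1+\delta)\sqrt{2\ln a}.$$
Split the noise as $(Z,\zeta)\in\mathbb R\times\mathbb R^{m-2}$, and let
$$K=\{(x,v):0\le x\le1,\ \|v\|\le\rho x\},\qquad\mu=(-\Delta,0),\qquad\Delta=\rho\,\mathbb E\|\zeta\|-\ell .$$
Put $Y=Z+\rho\|\zeta\|-\Delta$. The oracle chooses $(1,\rho\zeta/\|\zeta\|)$ when $Y>0$ and the apex when $Y<0$. Below, $o(1)$ refers to $a\to\infty$, uniformly in $b$ and $m$.

**Regret.** The variable $Y$ has mean $\ell$ and is $\sqrt{1+\rho^2}$-Lipschitz in the noise. By (1),
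$$\mathbb P(Y\le0)=o(1/a),\qquad\ell\le\mathbb EY_+\le\ell+\sqrt2,\qquad\mathbb E\|\zeta\|\ge\sqrt{m-3}.$$
For large $a$, the assumption on $m$ and the choice of $\delta$ give
$$\rho\,\mathbb E\|\zeta\|\ge(1-\delta-o(1))\,\theta\omega\sqrt{(2+\epsilon)\ln a}>\theta\omega\,\mathbb EY_+ .$$
Hence $\Delta>(\theta\omega-1)\mathbb EY_+\ge0$. It follows that $s^\circ$ is the apex, $R^*=\mathbb EY_+$, and $R(x,v)=R^*+\Delta x$.

**Oracle error.** We have $M^*\le M(1,0)\le\rho^2+o(1/a)$. If $s=(x,v)$ satisfies $M(s)\le aM^*$, then
$$\|s-\bar s\|\le(1-\delta)\theta+o(1).$$
The first coordinate of $\bar s$ is $1-o(1)$, so $x>1-\theta$ for large $a$. Therefore
$$\frac{R(s)}{R^*}>1+(1-\theta)(\theta\omega-1)=1+\frac{(\omega-1)^2}{4\omega}=b .$$
No allocation is $(a,b)$-good.

**Positive definite risk.** Replace $Q$ by $qI$ and let $q\downarrow0$. The oracle converges almost surely, because the maximizer at $q=0$ is almost surely unique. Thus $M$ and $R$ converge uniformly on $K$. By compactness, the conclusion persists for small $q>0$. ∎

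**Remark (least squares).** For $Q=I$ and $\mu\in K$, we have $S=\operatorname{Proj}_K(\mu+\xi)$ and $s^\circ=\mu$. The ratio $M(s^\circ)/M^*$ is then risk divided by variance, and Corollary 4.1(1) bounds it. For sharpness, use the cone above with $b=1$, but set $\Delta=0$. This only decreases $\mathbb P(Y\le0)$, so $M(0)\ge1-o(1)>aM^*$. The inequality persists for $Q=qI$ with small $q$, where $qS=\operatorname{Proj}_{qK}(\xi)$.

### A.2 Full Proof of Proposition 3.4

**The instance.** Choose an integer $k\equiv m\pmod2$ with $m/(600a)\le k\le m/(300a)$, and put $n=(m-k)/2$. Then $128a\le n/k\le300a$. There are $k$ core assets and $n$ pairs, and $p$ is uniform on the core. Set
$$\vartheta=\frac\gamma2,\quad\epsilon=\frac1{100b},\quad h^2=\frac1k+\frac1n,\quad q=\frac{\epsilon}{h^2},\quad\Lambda=\frac n\epsilon,\quad\Delta=\frac1{\sqrt\pi}-8\epsilon\ge0.48 .$$
For large $C$ we have $h\le\epsilon$.

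Let $e$ equal $-1/k$ on the core and $1/(2n)$ on the paired assets. Let $\mathcal V$ be the space of vectors that vanish on the core and sum to zero on each pair. Let $P$ project orthogonally onto $\operatorname{span}(e)+\mathcal V$. Define
$$Q=\vartheta^{-1}\big(qP+\Lambda(I-P)\big),\qquad\mu=Qp-\Delta\mathbf 1_{\rm pairs}.$$
The condition number is $\Lambda/q=(1+n/k)/\epsilon^2=O(ab^2)$.

**Coordinates.** For $s\in K(p,\gamma)$, put $z=(s-p)/\vartheta$. This vector is nonnegative on the pairs, where it has total weight $x\in[0,1]$. It decomposes orthogonally as
$$z=xe+v+w,\qquad v\in\mathcal V.$$
Here $w$ is constant on each pair, and it sums to zero both over the core and over the paired assets. Direct expansion gives $U(s;r)-U(p;r)=\vartheta F(z)$, where
$$F(z)=\langle\xi,z\rangle-\Delta x-\frac q2\|xe+v\|^2-\frac\Lambda2\|w\|^2 .$$
Setting $\xi=0$ shows that $s^\circ=p$ and
$$R(s)\ge\vartheta\Delta x.\tag{2}$$

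Call $z$ a *full trade* if it equals $-1/k$ on the core and is nonnegative with total weight 1 on the pairs. Every full trade is feasible. Let $z^*$ be the full trade that puts $1/n$ on the member of each pair with the larger $\xi_i$. Then $z^*\in e+\mathcal V$ and $\|z^*\|=h$.

Put $Y=\langle\xi,z^*\rangle-\Delta$. This is an $h$-Lipschitz function of $\xi$. The maximum of two independent standard normals has mean $1/\sqrt\pi$, so $\mathbb EY=8\epsilon$.

Nonnegativity on a pair implies $|v_i|\le x/(2n)+w_i$ for both members. Clipping $v$ at $\pm x/(2n)$ therefore gives $v=v'+v''$ in $\mathcal V$, with $|v_i'|\le x/(2n)$ and $\|v''\|\le\|w\|$. We have $\langle\xi,xe+v'\rangle\le x\langle\xi,z^*\rangle$ and $v''\perp w$. Consequently,
$$F(z)\le xY+\sqrt2\|\xi\|\|w\|-\frac\Lambda2\|w\|^2,\tag{3}$$
$$\|xe+v\|\le h+\|w\|,\qquad\|v\|^2\le\frac1n+2\|w\|^2.\tag{4}$$

**PtO has small regret.** Maximizing (3) gives $F\le Y_++\|\xi\|^2/\Lambda$. Using (1) and $m\le3n$,
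$$R^*\le\vartheta(8\epsilon+h+3\epsilon)\le12\vartheta\epsilon.\tag{5}$$

**The oracle is concentrated.** In this step, $z=xe+v+w$ is the oracle's trade. It satisfies
$$F(z)\ge\max\{F(0),F(z^*)\}\ge Y_+-\epsilon/2.$$
Combine this with (3) and with $\sqrt2\|\xi\|\|w\|\le\Lambda\|w\|^2/4+2\|\xi\|^2/\Lambda$ to obtain
$$\|w\|^2\le\frac{\epsilon^2}n\Big(2+\frac{8\|\xi\|^2}n\Big),\qquad\text{and hence}\qquad\mathbb E\|w\|^2\le\frac1n.\tag{6}$$

Let $\xi_c$ and $w_c$ be the core parts of $\xi$ and $w$, extended by zero. Consider the event
$$\mathcal E=\{Y\ge4\epsilon,\ \|\xi\|^2\le4n,\ \|\xi_c\|^2\le2k\}.$$
By (1), $\mathbb P(\mathcal E^c)\le e^{-4\epsilon^2k}+2e^{-ck}$. Since $k\ge(C/600)\,b^2\ln a$, for large $C$ this probability is at most $1/(300a)\le k/n$.

On $\mathcal E$, (6) gives $\|w\|\le h$, so $\|xe+v\|\le2h$ by (4). The vector $z'=z+(1-x)z^*-w_c$ is a full trade. Optimality of $z$ yields
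$$\begin{aligned}
0\ge F(z')-F(z)&\ge(1-x)\Big[Y-qh\Big(\|xe+v\|+\frac h2\Big)\Big]-\langle\xi_c,w_c\rangle+\frac\Lambda2\|w_c\|^2\\
&\ge\frac32\epsilon(1-x)-\frac{\|\xi_c\|^2}{2\Lambda}\ \ge\ \frac32\epsilon(1-x)-\frac{k\epsilon}n .
\end{aligned}$$
So $1-x\le k/n$ on $\mathcal E$, and $\mathbb E(1-x)^2\le2k/n$. Using $\|e\|^2\le2/k$, (4) and (6),
$$\mathbb E\|z-e\|^2=\mathbb E\big[(1-x)^2\|e\|^2+\|v\|^2+\|w\|^2\big]\le\frac8n.\tag{7}$$
In particular, $M^*\le8\vartheta^2/n$.

**No allocation is good.** Now let $s\in K$ satisfy $M(s)\le aM^*$, and let $z=xe+v+w$ be its trade. The triangle inequality in $L^2$ and (7) give
$$\frac{1-x}{\sqrt k}\le\|z-e\|\le(\sqrt a+1)\sqrt{8/n}\le\sqrt{32a/n}.$$
Since $n\ge128ak$, we get $x\ge1/2$. By (2) and (5),
$$R(s)\ge0.24\,\vartheta>0.12\,\vartheta\ge bR^*.\qquad∎$$

### A.3 Full Proof of Proposition 3.5

Put $T=\sqrt{2\ln m}$. We first show that independent Gaussian coordinates cannot accumulate near a threshold, even one chosen after observing them.

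**Lemma A.1.** *Let $y_1,\dots,y_m$ be independent normal variables with variance 1 and arbitrary means. Fix weights $c_i\in[0,\eta]$ and let $N(\tau)=\sum_ic_i\mathbf 1\{y_i\ge\tau\}$. There is a random variable $X\ge0$ with $\mathbb EX\le CT^2$ such that*
$$N(\tau-3/T)\le CN(\tau)+\eta X\qquad\text{for all }\tau .$$

*Proof.* Rescale to $\eta=1$, and let $\bar N=\mathbb EN$. For every $t$,
$$\mathbb P(Z\ge t-3/T)\le C\,\mathbb P(Z\ge t)+1/m .$$
If $t-3/T\ge T$, this follows from the Gaussian tail bound. Otherwise it follows by integrating the normal hazard rate, which at $u$ is at most $1+u_+$. Hence $\bar N(\tau-3/T)\le C\bar N(\tau)+1$.

For fixed $\tau$, the variable $N$ is a sum of independent $[0,1]$-valued terms. So $\mathbb Ee^{\pm N}\le\exp((e^{\pm1}-1)\bar N)$, which gives $\mathbb Ee^{N-2\bar N}\le1$ and $\mathbb Ee^{\bar N/2-N}\le1$.

Choose at most $m+1$ grid points, including $\pm\infty$, so that $\bar N$ changes by at most 1 between neighbors. Let $X_0\ge0$ be the largest value of $N-2\bar N$ or $\bar N/2-N$ on the grid. Jensen's inequality gives $\mathbb EX_0\le\ln(2m+2)$. By monotonicity, for every $\tau$,
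$$N(\tau)\le2\bar N(\tau)+2+X_0,\qquad\bar N(\tau)\le2N(\tau)+1+2X_0 .$$
Chaining these with the bound on $\bar N(\tau-3/T)$ proves the lemma with $X=C(1+X_0)$. ∎

**Reduction.** If $M(s^\circ)\le aM^*$, then $s^\circ$ is good. Assume otherwise. By Lemma 3.1, it suffices to prove $W\le bR^*$.

Let $u=r-QS$ be the utility gradient at the oracle. Then
$$f=\langle u,D\rangle+\tfrac12D^\top QD,\qquad\langle u,D\rangle\ge0.\tag{8}$$
Write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues of $Q$. Equation (8) gives $R^*\ge\lambda_{\min}M(s^\circ)/2$. Also $\|d\|^2>3M^*$, so Lemma 3.1(2) applies with $x=3$. Thus
$$M^*\le\frac{2R^*}{a\lambda_{\min}},\qquad\sqrt{M^*}\le CR^*.\tag{9}$$

**Two thresholds.** Split each holding $s_i$ into two lots. Lot 1 contains $\min\{s_i,p_i\}$ and has capacity $p_i$. Lot 2 contains $(s_i-p_i)_+$ and has infinite capacity. The turnover constraint says that the second lots total at most $\gamma/2$.

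The constraints are polyhedral, so multipliers exist. Let $\tau_1$ be the multiplier of the budget equation and $\tau_2-\tau_1\ge0$ that of the turnover constraint. By the KKT conditions, the oracle's lot $(i,j)$ is empty if $u_i<\tau_j$ and full if $u_i>\tau_j$. The latter case cannot occur for $j=2$.

Let $D_{ij}$ be the content of this lot under $S$ minus its content under $s^\circ$. Complementary slackness and (8) give
$$(u_i-\tau_j)D_{ij}\ge0,\qquad\sum_{i,j}(u_i-\tau_j)D_{ij}\le\langle u,D\rangle\le f.\tag{10}$$

The vector $y=r-Qs^\circ$ has independent normal coordinates, and $u=y-QD$. By (8), the set $B=\{i:|(QD)_i|>1/T\}$ satisfies
$$|B|\le T^2\|QD\|^2\le2T^2\lambda_{\max}f.\tag{11}$$

**Small trades.** Fix $\eta>0$ and $j\in\{1,2\}$. Let $c_i$ be the smaller of $\eta$ and the unused capacity of lot $(i,j)$ under $s^\circ$. These weights are deterministic. Define $N$ as in Lemma A.1.

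If $D_{ij}>0$, then $u_i\ge\tau_j$. Therefore
$$\sum_i\min\{(D_{ij})_+,\eta\}\le\eta|B|+N(\tau_j-1/T).$$
If $i\notin B$ and $y_i\ge\tau_j+2/T$, the lot is full and contributes at least $c_i/T$ to the sum in (10). Therefore
$$N(\tau_j+2/T)\le\eta|B|+Tf .$$
Lemma A.1 links these two estimates. The same argument bounds the negative parts of $D_{ij}$, using $-y$ and the occupied capacities under $s^\circ$. Summing the four bounds and using (11),
$$\mathbb E\sum_i\min\{|D_i|,\eta\}\le C\big[TR^*+\eta T^2(\lambda_{\max}R^*+1)\big].\tag{12}$$

**Bounding $W$.** Let $D'$ be an independent copy of $D$. Then $W=\mathbb E\langle\xi,D-D'\rangle$ and $\mathbb E\|D-D'\|^2=2M^*$. Since $\mathbb E(|Z|-T)_+^2\le e^{-T^2/2}=1/m$, Cauchy–Schwarz gives
$$W\le T\,\mathbb E\|D-D'\|_1+\sqrt{2M^*}.$$
Apply $|t|\le\min\{|t|,\eta\}+t^2/\eta$ to each coordinate of $D-D'$. The function $\min\{|t|,\eta\}$ is subadditive, so (12) yields
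$$W\le C\Big[T^2R^*+\eta T^3(\lambda_{\max}R^*+1)+\frac{TM^*}\eta+\sqrt{M^*}\Big].$$
Choose $\eta=T^{-1}\sqrt{M^*/(\lambda_{\max}R^*+1)}$ and use (9):
$$W\le CT^2\Big[R^*+\sqrt{\lambda_{\max}R^*M^*}+\sqrt{M^*}\Big]\le CT^2\big(1+\sqrt{\kappa/a}\big)R^*.\qquad∎$$

### A.4 Full Proof of Proposition 3.6

Set
$$T=\sqrt{2\ln m},\qquad\ell=2+\sqrt{2\ln T},\qquad\Delta=T-\ell,\qquad\delta=\frac{4\ln T}T.$$
Take $\mu_1=1$ and $\mu_i=-\Delta$ for $i\ge2$. For large $m$ we have $\Delta>0$, so $s^\circ$ holds only asset 1. Moreover,
$$R(s)\ge\Delta(1-s_1),\qquad R^*\le\mathbb E\Big(\max_{i\ge2}\xi_i-\xi_1-\Delta\Big)_+\le\ell+2 .$$
The last step uses $m\,\mathbb E(Z-T)_+\le1$.

With probability $1-O(1/T)$, the following three events all occur:

- $\xi_1\le\sqrt{2\ln T}$;
- $\xi_i\le T$ for every $i\ge2$;
- at least $T$ indices $i\ge2$ have $\xi_i\ge T-\delta$.

The first two follow from Gaussian tail bounds. The count in the third is binomial with mean at least $cT^3$, so Chebyshev's inequality applies.

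The oracle has the form $S_i=(r_i-\tau)_+$ with $\sum_iS_i=1$. The third event forces $\tau\ge\ell-\delta-1/T$. The first two then give $S_1=0$ and $\|S\|^2\le\max_iS_i\le\delta+1/T$. Hence
$$M^*\le\mathbb E\|S\|^2\le C\ln T/T .$$
If $s_1\ge1/2$, then $M(s)\ge1/4-o(1)$. If $s_1<1/2$, then $R(s)\ge\Delta/2$. In either case, one of $M(s)/M^*$ and $R(s)/R^*$ is at least $cT/\ln T$. ∎
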